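\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\nnz}{\operatorname{nnz}}
\newcommand{\sr}{\operatorname{sr}}
\newcommand{\SPA}{\widehat{\mathbf{A}}^{\rm SPA}}

\title{A Short Proof of the Tensor Sparsification Bound\\ via Thresholding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xia and Yuan showed that a $k$th order $d\times\cdots\times d$ tensor of stable
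rank $r_s$ can be approximated to relative error $\varepsilon$ in spectral norm
from about $r_sd/\varepsilon^2+r_s^{1/2}d^{k/2}/\varepsilon$ sampled entries, up
to powers of $\log d$. We give a short, self-contained proof of their theorem for
all rectangular tensors. The argument takes a union bound for one scalar statistic
of the test vectors, applies it to the vectors with their small coordinates
removed, and integrates over the threshold. Markov's inequality is the only tail
bound it needs. It also gives explicit constants, polynomial in $k$, and reduces
both of the original factors $\log^2d$ and $\log^{k+4}d$ to $\log d$.
\end{abstract}

\section{Introduction}

A large array becomes cheaper to store and to compute with if most of its entries
are set to zero at random and the others are rescaled. For matrices, the error of
such a sketch is well understood \citep[see, e.g.,][]{AM07}, and the matrix
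Bernstein inequality bounds it in a few lines \citep{DZ11}. That tool does not
capture the spectral norm of a higher order tensor, and the analyses of
\citet{NDT15} and \citet{BS15} for tensors take other routes.

Our subject is the main theorem of \citet{XY17}. For a $k$th order tensor
$\bA\in\RR^{d\times\cdots\times d}$ with stable rank
$\sr(\bA)=\|\bA\|_{\rm F}^2/\|\bA\|^2$, it says that a sampling budget of order
\begin{equation}\label{eq:intro}
\max\left\{\alpha^4\,\frac{d\cdot\sr(\bA)}{\varepsilon^2}\log^2d,\
\alpha^2\,\frac{d^{k/2}\sr(\bA)^{1/2}}{\varepsilon}\log^{k+4}d\right\}
\end{equation}
gives relative error $\varepsilon$ with probability at least $1-d^{-\alpha}$. The
difficulty lies in bounding the norm of a random tensor whose entries are
independent and occasionally far larger than their standard deviations. Following
\citet{YZ16}, the original proof symmetrizes, cuts the test vectors into dyadic
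pieces, and estimates the entropy of the resulting blocks in terms of their aspect
ratios. It then makes a second dyadic decomposition, of the entries of $\bA$.

Several other ways to bound such norms are now available. \citet{ZZ21,ZZ26} extend
the Kahn--Szemer\'edi decomposition into light and heavy terms, and the later
paper finds the order of the worst-case error of the Xia--Yuan sketch for $k=3$
and budget $d^2$. \citet{LP26} treat very sparse tensors. An inequality of
\citet{B24} yields \eqref{eq:intro} quickly, but it rests on Gaussian comparison,
Maurey's covering argument, generic chaining and Talagrand's concentration
inequality. \citet{DW26} obtain its sharp Gaussian form, again by generic
chaining. The closest work to ours is the tensor version of Seginer's theorem by
\citet{LL26}. They separate small and large summands, and control the large ones
through the optimality conditions at a maximizer, an iterative deletion of
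coordinates, a finite covering and Bennett's inequality.

We show that the theorem of Xia and Yuan needs none of these devices. Our proof
has no symmetrization, chaining, dyadic decomposition or split into light and
heavy terms. It consists of two union bounds and one integral, and for
$\alpha\ge1$ it improves \eqref{eq:intro} to
\[
\alpha\log d\cdot\max\left\{\frac{d\cdot\sr(\bA)}{\varepsilon^2},\
\frac{d^{k/2}\sr(\bA)^{1/2}}{\varepsilon}\right\}.
\]
The contribution is the proof, and we do not claim the best logarithmic factor. In
particular, the longer arguments of \citet{B24}, \citet{DW26} and \citet{LL26}
give norm bounds with no logarithm on the variance term.

Section~\ref{sec:SPA} recalls the algorithm, states the results and explains the
idea. The proofs are in Section~\ref{sec:proof}, with one scalar inequality
checked in the Appendix.

\section{Tensor Sparsification}\label{sec:SPA}

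Throughout, $k\ge2$, $d_{\max}=\max_jd_j\ge2$, and logarithms are natural. Entries
of a tensor $\bX\in\RR^{d_1\times\cdots\times d_k}$ are indexed by
$\bi=(i_1,\ldots,i_k)$, and its spectral norm is
\[
\|\bX\|=\max_{\|\bu_1\|_{\ell_2},\ldots,\|\bu_k\|_{\ell_2}\le1}
\langle\bX,\bu_1\otimes\cdots\otimes\bu_k\rangle .
\]
A \emph{fiber} is a set of indices obtained by letting one $i_j$ run over $[d_j]$
while the others stay fixed.

The scheme of \citet{XY17} retains an entry with probability $1$ if
$A(\bi)^2/\|\bA\|_{\rm F}^2\ge1/n$, with probability $n/(d_1\cdots d_k)$ if
$A(\bi)^2/\|\bA\|_{\rm F}^2\le1/(d_1\cdots d_k)$, and with probability
$nA(\bi)^2/\|\bA\|_{\rm F}^2$ in between. Algorithm~\ref{algo} writes the three
cases as one formula, as \citet{ZZ26} also do. The expected number of retained
entries is $\sum_\bi P(\bi)\le2n$.

\begin{algorithm}
\caption{Tensor Sparsification (Xia and Yuan)}\label{algo}
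\begin{algorithmic}[1]
\State Input: a nonzero $\bA\in\RR^{d_1\times\cdots\times d_k}$ and a budget
$1\le n\le d_1\cdots d_k$.
\State Draw independent Bernoulli variables $\Delta(\bi)$ with means
\[
P(\bi)=\min\left\{1,\ n\max\left\{\frac{A(\bi)^2}{\|\bA\|_{\rm F}^2},\
\frac{1}{d_1\cdots d_k}\right\}\right\}.
\]
\State Output: the tensor $\SPA$ with entries $A(\bi)\Delta(\bi)/P(\bi)$.
\end{algorithmic}
\end{algorithm}

Part (b) of the next result is Theorem~1 of \citet{XY17}. Part (a) is the stronger
statement that our argument gives.

\begin{theorem}\label{thm:main}
Let $\SPA$ be produced by Algorithm~\ref{algo} from $\bA$ and $n$, and let
$\varepsilon\in(0,1)$.
\begin{enumerate}
\item[(a)] Let $\delta\in(0,1)$ and $L=\log(12k^2d_{\max}^2/\delta)$. Then
$\|\SPA-\bA\|\le\varepsilon\|\bA\|$ with probability at least $1-\delta$, provided
that
\[
n\ge L\max\left\{48k^2\,\frac{d_{\max}\cdot\sr(\bA)}{\varepsilon^2},\
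4k^{3/2}\,\frac{(d_1\cdots d_k\cdot\sr(\bA))^{1/2}}{\varepsilon}\right\}.
\]
\item[(b)] There is a constant $C$, depending only on $k$, such that for every
$\alpha\ge4\log(k\log d_{\max})$ the same error bound holds with probability at
least $1-d_{\max}^{-\alpha}$, provided that
\[
n\ge C\max\left\{\alpha^4\frac{d_{\max}\cdot\sr(\bA)}{\varepsilon^2}\log^2d_{\max},\
\alpha^2\frac{(d_1\cdots d_k\cdot\sr(\bA))^{1/2}}{\varepsilon}
\log^{k+4}d_{\max}\right\}.
\]
\end{enumerate}
\end{theorem}

We deduce Theorem~\ref{thm:main} from a Bernstein-type inequality, applied once to
the whole error tensor.

\begin{theorem}\label{thm:con}
Let $\bX\in\RR^{d_1\times\cdots\times d_k}$ have independent mean zero entries.
Suppose that $|X(\bi)|\le M$ for all $\bi$, where $M>0$, and that
$\sum_{\bi\in F}\EE X(\bi)^2\le\sigma^2$ for every fiber $F$. Let
$\delta\in(0,1)$ and $L=\log(12k^2d_{\max}^2/\delta)$. Then, with probability at
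least $1-\delta$,
\[
\|\bX\|^2\le8k^2L\,(3\sigma^2+kM^2L).
\]
\end{theorem}

The idea is as follows. A union bound over a fine grid costs $L$ for each
\emph{nonzero} coordinate of the test vectors $\bu_1,\ldots,\bu_k$, whereas we
only control the sum of their \emph{squared} coordinates. Thresholding converts
one quantity into the other, because $x^2=\int_0^1\mathbf{1}\{x^2>t\}\,dt$ for
$|x|\le1$. When the coordinates with square at most $t$ are removed, the $\bi$th
term of the multilinear form survives exactly if $t<\min_ju_j(i_j)^2$. We
therefore divide each term by this minimum before taking the union bound, and
integration over $t$ restores the original form.

The separate ingredients have precedents. Union bounds graded by support size are
used by \citet{BL06} and \citet{NDT15}, among others. Averaging over a threshold on
squared coordinates is familiar from proofs of Cheeger-type inequalities
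\citep[see, e.g.,][]{T12}. The scalar exponential inequality is that of
\citet{BT08}, and the final rounding is the usual net argument
\citep[see, e.g.,][]{TS14}. \citet[Section~3.1]{LL26} use the comparable weights
$\sum_ju_j(i_j)^{-2}$, also in order to balance a weighted sum against a count of
coordinates, and the computation \eqref{eq:var} below is their (3.4); see also
\citet[Lemma~2.5]{DW26}. What we add is the exact identity
\eqref{eq:identity}. It holds for every tuple of test vectors in the grid, so that
no optimality conditions and no selection of entries or coordinates are needed.

\section{Proofs}\label{sec:proof}

\subsection{Proof of Theorem~\ref{thm:main}}

The tensor $\bX=\SPA-\bA$ has independent mean zero entries, and $X(\bi)=0$ if
$P(\bi)=1$. If $P(\bi)<1$, then $P(\bi)$ is at least
$nA(\bi)^2/\|\bA\|_{\rm F}^2$ and at least $n/(d_1\cdots d_k)$, hence at least
their geometric mean. Therefore
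\[
\EE X(\bi)^2\le\frac{A(\bi)^2}{P(\bi)}\le\frac{\|\bA\|_{\rm F}^2}{n},
\qquad
|X(\bi)|\le\frac{|A(\bi)|}{P(\bi)}\le
\frac{(d_1\cdots d_k)^{1/2}\|\bA\|_{\rm F}}{n}.
\]
A fiber has at most $d_{\max}$ elements, so Theorem~\ref{thm:con} gives, with
probability at least $1-\delta$,
\[
\frac{\|\bX\|^2}{\|\bA\|^2}\le
\frac{24k^2L\,d_{\max}\cdot\sr(\bA)}{n}
+\frac{8k^3L^2\,d_1\cdots d_k\cdot\sr(\bA)}{n^2}.
\]
Under the condition in (a), each term is at most $\varepsilon^2/2$. This proves
(a).

For (b), take $\delta=d_{\max}^{-\alpha}$. Since $\alpha\ge4\log(2\log2)>1$ and
$\log d_{\max}\ge\log2$, we have $L\le(3+\log_2(12k^2))\,\alpha\log d_{\max}$.
Moreover, $\alpha\log d_{\max}$ is at most $2\alpha^4\log^2d_{\max}$ and at most
$2^{k+3}\alpha^2\log^{k+4}d_{\max}$. For a suitable $C$ depending only on $k$, the
condition in (b) thus implies the one in (a). \qed

\subsection{Proof of Theorem~\ref{thm:con}}

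We use the following fact, whose short proof is recalled in the Appendix.

\begin{lemma}[\citealp{BT08}]\label{lem:scalar}
If $\xi$ has mean zero and finite variance, then for every $\theta\in\RR$,
\[
\EE\exp\Big(\theta\xi-\frac{\theta^2}{2}\big(\xi^2+\EE\xi^2\big)\Big)\le1.
\]
\end{lemma}

Put $N=kd_{\max}$, so that $4N^2e^{-L}=\delta/3$, and let
\[
W(\bi)=X(\bi)^2+\EE X(\bi)^2,\qquad V=3\sigma^2+kM^2L,\qquad
\lambda=\sqrt{2L/V}.
\]

\paragraph{Union bound over fibers.}
Since $e^x\le1+2x$ on $[0,1]$, every fiber $F$ satisfies
$\EE\exp\big(\sum_{\bi\in F}X(\bi)^2/M^2\big)\le\exp(2\sigma^2/M^2)$. By Markov's
inequality, $\sum_{\bi\in F}X(\bi)^2$ exceeds $2\sigma^2+kM^2L$ with probability
at most $e^{-kL}$. There are at most $N^k$ fibers, and $(Ne^{-L})^k\le\delta/2$.
Hence, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:fiber}
\sum_{\bi\in F}W(\bi)\le V\qquad\text{for every fiber }F.
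\end{equation}

\paragraph{Union bound over a grid.}
Let $\calG$ be the set of tuples $\bu=(\bu_1,\ldots,\bu_k)$, with
$\bu_j\in[-1,1]^{d_j}$, whose coordinates are all integer multiples of $1/(2N)$.
Write $\nnz(\bu)$ for the total number of nonzero coordinates in the $k$ vectors.
For $\bu\in\calG$, set $\bU=\bu_1\otimes\cdots\otimes\bu_k$ and
$m(\bi)=\min_ju_j(i_j)^2$, and define
\[
Z(\bu)=\sum_{\bi:\,m(\bi)>0}
\left(\lambda X(\bi)\frac{U(\bi)}{m(\bi)}
-\frac{\lambda^2}{2}W(\bi)\frac{U(\bi)^2}{m(\bi)^2}\right).
\]
Independence and Lemma~\ref{lem:scalar}, with $\theta=\lambda U(\bi)/m(\bi)$, give
$\EE e^{Z(\bu)}\le1$. Thus $\PP(Z(\bu)>Ls)\le e^{-Ls}$. A nonzero coordinate has at
most $N$ possible positions and $4N$ possible values, so at most $(4N^2)^s$ tuples
in $\calG$ have $\nnz(\bu)=s$. Now $Z(\mathbf{0})=0$ and
$\sum_{s\ge1}(4N^2e^{-L})^s=\sum_{s\ge1}(\delta/3)^s\le\delta/2$. Hence, with
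probability at least $1-\delta/2$,
\begin{equation}\label{eq:grid}
Z(\bu)\le L\cdot\nnz(\bu)\qquad\text{for every }\bu\in\calG.
\end{equation}
With probability at least $1-\delta$, both \eqref{eq:fiber} and \eqref{eq:grid}
hold. We assume them from now on; the remaining steps are deterministic.

\paragraph{Integration over the threshold.}
Take $\bu\in\calG$ with $\|\bu_j\|_{\ell_2}\le1$ for all $j$. For $0<t<1$, form
$\bu^{(t)}\in\calG$ by setting to zero every coordinate of $\bu$ whose square is
at most $t$. This deletes from $Z(\bu)$ the terms with $m(\bi)\le t$ and leaves all
other terms unchanged. Integrating over $t$ therefore multiplies the $\bi$th term
by $m(\bi)$:
\begin{equation}\label{eq:identity}
\int_0^1Z(\bu^{(t)})\,dt=\lambda\langle\bX,\bU\rangle
-\frac{\lambda^2}{2}\sum_{\bi:\,m(\bi)>0}W(\bi)\frac{U(\bi)^2}{m(\bi)}.
\end{equation}
By \eqref{eq:grid}, the left side is at most
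\[
L\int_0^1\nnz(\bu^{(t)})\,dt=L\sum_{j=1}^k\|\bu_j\|_{\ell_2}^2\le kL.
\]
On the right side, division by $m(\bi)$ cancels one of the $k$ factors of
$U(\bi)^2=\prod_lu_l(i_l)^2$, so
\begin{equation}\label{eq:var}
\sum_{\bi:\,m(\bi)>0}W(\bi)\frac{U(\bi)^2}{m(\bi)}
\le\sum_{j=1}^k\sum_{\bi}W(\bi)\prod_{l\ne j}u_l(i_l)^2
\le\sum_{j=1}^kV\prod_{l\ne j}\|\bu_l\|_{\ell_2}^2\le kV,
\end{equation}
where we summed over $i_j$ first and used \eqref{eq:fiber}. It follows that
\begin{equation}\label{eq:form}
\langle\bX,\bU\rangle\le\frac{kL}{\lambda}+\frac{k\lambda V}{2}=k\sqrt{2LV}.
\end{equation}

\paragraph{Rounding.}
Let $\bv_1,\ldots,\bv_k$ attain the maximum that defines $\|\bX\|$, and round each
coordinate toward zero to a multiple of $1/(2N)$. The result is a tuple
$\bu\in\calG$ with $\|\bu_j\|_{\ell_2}\le1$ and
$\|\bv_j-\bu_j\|_{\ell_2}\le\sqrt{d_j}/(2N)\le1/(2k)$. Replacing the $\bv_j$ by
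the $\bu_j$ one at a time changes the multilinear form by at most $\|\bX\|/(2k)$
at each step. By \eqref{eq:form}, $\|\bX\|\le k\sqrt{2LV}+\|\bX\|/2$. That is,
$\|\bX\|^2\le8k^2LV$. \qed

\begin{thebibliography}{99}

\bibitem[Achlioptas and McSherry(2007)]{AM07}
D.~Achlioptas and F.~McSherry.
Fast computation of low-rank matrix approximations.
\emph{Journal of the ACM}, 54(2), 2007.

\bibitem[Bercu and Touati(2008)]{BT08}
B.~Bercu and A.~Touati.
Exponential inequalities for self-normalized martingales with applications.
\emph{Annals of Applied Probability}, 18(5):1848--1869, 2008.

\bibitem[Bhojanapalli and Sanghavi(2015)]{BS15}
S.~Bhojanapalli and S.~Sanghavi.
A new sampling technique for tensors. arXiv:1502.05023, 2015.

\bibitem[Bilu and Linial(2006)]{BL06}
Y.~Bilu and N.~Linial.
Lifts, discrepancy and nearly optimal spectral gap.
\emph{Combinatorica}, 26(5):495--519, 2006.

\bibitem[Boedihardjo(2024)]{B24}
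M.~T. Boedihardjo.
Injective norm of random tensors with independent entries.
arXiv:2412.21193, 2024.

\bibitem[Dai and Wang(2026)]{DW26}
G.~Dai and K.~Wang.
Sharp injective norm bounds for inhomogeneous Gaussian tensors and sparse
extensions. arXiv:2611.02813, 2026.

\bibitem[Drineas and Zouzias(2011)]{DZ11}
P.~Drineas and A.~Zouzias.
A note on element-wise matrix sparsification via a matrix-valued Bernstein
inequality. \emph{Information Processing Letters}, 111(8):385--389, 2011.

\bibitem[Lin and Lu(2026)]{LL26}
Z.~Lin and H.~Lu.
Sharp fiber comparisons for random tensors. arXiv:2610.39389, 2026.

\bibitem[Lucca and Pesenti(2026)]{LP26}
K.~Lucca and L.~Pesenti.
Norm bounds for sparse random tensors and spectral gap of random hypergraphs.
arXiv:2607.07308, 2026.

\bibitem[Nguyen et~al.(2015)]{NDT15}
N.~H. Nguyen, P.~Drineas, and T.~D. Tran.
Tensor sparsification via a bound on the spectral norm of random tensors.
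\emph{Information and Inference}, 4(3):195--229, 2015.

\bibitem[Tomioka and Suzuki(2014)]{TS14}
R.~Tomioka and T.~Suzuki.
Spectral norm of random tensors. arXiv:1407.1870, 2014.

\bibitem[Trevisan(2012)]{T12}
L.~Trevisan.
Max cut and the smallest eigenvalue.
\emph{SIAM Journal on Computing}, 41(6):1769--1786, 2012.

\bibitem[Xia and Yuan(2017)]{XY17}
D.~Xia and M.~Yuan.
Effective tensor sketching via sparsification. arXiv:1710.11298, 2017.

\bibitem[Yuan and Zhang(2016)]{YZ16}
M.~Yuan and C.-H. Zhang.
On tensor completion via nuclear norm minimization.
\emph{Foundations of Computational Mathematics}, 16(4):1031--1068, 2016.

\bibitem[Zhou and Zhu(2021)]{ZZ21}
Z.~Zhou and Y.~Zhu.
Sparse random tensors: Concentration, regularization and applications.
\emph{Electronic Journal of Statistics}, 15(1):2483--2516, 2021.

\bibitem[Zhou and Zhu(2026)]{ZZ26}
Z.~Zhou and Y.~Zhu.
Sharp spectral norm concentration and regularization of sparse random tensors.
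arXiv:2609.20520, 2026.

\end{thebibliography}

\appendix
\section{Technical Lemma}

\subsection{Proof of Lemma~\ref{lem:scalar}}

For real $y$ we have $1+y+y^2/2>0$, so the inequality $e^x\ge1+x$ gives
\[
\Big(1+y+\frac{y^2}{2}\Big)e^{-y+y^2/2}
\ge\Big(1+y+\frac{y^2}{2}\Big)\Big(1-y+\frac{y^2}{2}\Big)
=1+\frac{y^4}{4}\ge1.
\]
Thus $e^{y-y^2/2}\le1+y+y^2/2$. Setting $y=\theta\xi$ and taking expectations,
\[
\EE e^{\theta\xi-\theta^2\xi^2/2}\le1+\frac{\theta^2}{2}\EE\xi^2
\le e^{\theta^2\EE\xi^2/2},
\]
which is the claim. \qed

\end{document}
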